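# Influencing Bandits with Many Opinions: Two Phase Transitions in the Price of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the influencing bandit of Nadkarni, Manjunath and Moharir, a recommendation system changes the preferences of a growing population while learning how it responds. Those authors left open what can be guaranteed about the population when there are $N$ user types. We study the minimax shortfall in the final share of the target type, relative to a system that knows the rewards matrix. Only $N^2$ parameters are unknown, yet the relevant population sizes are powers of $N!$. If the initial population is $(N!)^\alpha$, then as $N\to\infty$ the shortfall tends to $0$ for $\alpha>1/2$ and to exactly $1/e$ for $1/4<\alpha<1/2$. For each integer $K\ge1$ it is asymptotically at least $e^{-1/K}$ when $\alpha<1/(2K)$. The upper bounds hold uniformly over all horizons, rewards matrices and initial compositions.

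**Keywords:** Multi-armed bandits, opinion shaping, Pólya urns, minimax lower bounds

## I. Introduction

A system that shapes preferences pays for exploration twice. It makes poor recommendations, and it makes them while the population is still easy to move. Nadkarni, Manjunath and Moharir [1] identified this trade-off in an urn model. For two user types they gave logarithmic bounds on a regret that compares policies one slot at a time. For $N$ types they derived the best one-step policy, simulated Thompson sampling for $N\le5$, and left guarantees on the population trajectory open.

We ask how strong such a guarantee can be. A large initial population should make learning cheap, since each experiment then changes the population only slightly. One might expect a population polynomial in $N$ to suffice. In fact, even an exponentially large one can be lost almost entirely.

The obstacle is that users may have to pass through many opinions before they reach the target. The system can inspect such a chain by pushing a few users ahead of the rest. Roughly a fraction $\delta^L$ of the users can complete $L$ conversions in a fraction $\delta$ of the usual time. The rest can safely wait if $\delta\ll N^{-1/2}$. Together these two scales give a threshold at $\sqrt{N!}$.

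Our contributions are as follows. Write the initial population as $(N!)^\alpha$.

- **A delay bound.** For every rewards matrix, losing a fraction $\delta$ of the horizon, measured in logarithmic time, costs a share of at most $8(\delta\sqrt N)^{1/2}$. [Section IV]
- **A lower bound for all policies.** If $\alpha<1/(2K)$, every policy loses a share $e^{-1/K}-o(1)$ on some instance. [Section V-A]
- **A matching policy for $\alpha>1/4$.** It loses $o(1)$ if $\alpha>1/2$, and at most $1/e+o(1)$ if $\alpha>1/4$. The minimax loss therefore jumps at both $(N!)^{1/2}$ and $(N!)^{1/4}$. [Section V-B]

Section II reviews earlier work and Section III gives the model. Section VI lists what remains open. Proofs are in the appendix.

## II. Related Work

The model is the $N$-arm decreasing influence model of [1]. Shah, Blanchet and Johari [2] showed that self-reinforcing arrivals amplify early mistakes in a bandit that maximizes reward. Other models of evolving preferences appear in [3], [4]. We know of no published bound on the population needed for preference shaping.

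The closest lower bounds come from reinforcement learning with limited adaptivity. Huang et al. [5] bound the number of policy deployments needed, and explore layer by layer, as we do. Barnea, Levy and Mansour [6] show that exponentially many parallel agents are needed when there are few learning phases. Our policies may adapt after every observation. What limits them is how fast information can arrive before a deadline.

Several ingredients are borrowed. Logarithmic time is standard for urns [7], and in that time scale the known-matrix problem is a continuous-time Markov decision process [8]. Aldous and Shepp [9] proved that an absorption time of an uncontrolled chain with $N$ transient states has coefficient of variation at least $N^{-1/2}$. Theorem 1 finds the same scale under optimal control, where routes to a deadline can contain loops [10]. Its proof uses a form of loop erasure. Our scouting routine is Dijkstra's algorithm carried out on the urn, and Lemma 5 is a rising-sun covering argument.

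The constant $1/e$, the price density $1/p$ and the equal-revenue prior come from the minimax-regret pricing problem of Bergemann and Schlag [11]. What is new here is that preference shaping contains this pricing problem and, for $1/4<\alpha<1/2$, nothing harder.

## III. Model and Preliminaries

There are $N$ types and $N$ arms, and type 1 is the target. Slots are indexed by $t=0,\dots,T-1$. An urn starts with $n$ balls and holds $Z_i(t)$ balls of colour $i$ at time $t$. The population profile is $z(t)=Z(t)/(n+t)$.

**Reward structure.** In slot $t$ a user of type $X_t\sim z(t)$ arrives. The system observes $X_t$, shows an arm $A_t$, and receives a Bernoulli reward with mean $b_{X_tA_t}$. As in [1], the matrix $B=(b_{ij})$ satisfies $b_{ii}=\max_j b_{ij}$. Our examples obey this condition, and our upper bounds do not use it.

**Population dynamics.** One ball, of colour $Y_t$, is added in each slot. After reward 1, $Y_t=A_t$. After reward 0, $Y_t=X_t$ if $A_t\ne X_t$, and otherwise $Y_t$ is uniform on the other $N-1$ colours. With $\mathbf e_i$ the $i$th unit vector,
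$$z(t+1)=(1-\gamma_t)z(t)+\gamma_t\mathbf e_{Y_t},\qquad \gamma_t=\frac1{n+t+1}.\tag{1}$$
The *duration* of a set of slots is the sum of their $\gamma_t$. Let $\sigma_t=\sum_{s=t}^{T-1}\gamma_s$ be the remaining duration, and let $\tau=\sigma_0\approx\ln(1+T/n)$.

**Definition 1 (Policy and plan).** A *policy* chooses arms, possibly at random, using $N$, $T$, the urn and all observations so far. A *plan* is a fixed table that assigns an arm to each slot and type.

**Definition 2 (Minimax loss).** Let $V^*(B)$ be the largest value of $\mathsf E z_1(T)$ attainable when $B$ is known. The *loss* of a policy is $V^*(B)-\mathsf E z_1(T)$, and
$$\mathcal L(N,n)=\sup_{T,\,Z(0)}\ \inf_{\text{policies}}\ \sup_B\ \big(V^*(B)-\mathsf E z_1(T)\big).$$

This is the final-share comparison that [1, Section III] mentions as the alternative to one-step regret. All limits are taken with
$$N\to\infty,\qquad n\to\infty,\qquad \ln n/\ln N!\to\alpha\in[0,\infty].$$

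## IV. Preference Shaping with a Known Rewards Matrix

For $f\in\mathbb R^N$, let $(Q_af)_i$ be the expectation of $f_{Y_t}-f_i$ when type $i$ is shown arm $a$:
$$(Q_af)_i=b_{ia}(f_a-f_i)\quad(a\ne i),\qquad (Q_if)_i=\frac{1-b_{ii}}{N-1}\sum_{j\ne i}(f_j-f_i).$$
Put $(Hf)_i=\max_a(Q_af)_i$. Define $w$ and $v$ by
$$w_T=\mathbf e_1,\quad w_t=w_{t+1}+\gamma_tHw_{t+1};\qquad v(0)=\mathbf e_1,\quad \dot v=Hv.$$

Each plan defines a Markov chain $I_t$ on types, which we call the *tagged user*. In slot $t$ it keeps its type with probability $1-\gamma_t$. Otherwise it is shown the planned arm and takes the colour of the resulting ball. By (1), if it starts with law $z(s)$, its law at time $t$ is the expected profile under the plan.

**Lemma 1.** The process $\langle z(t),w_t\rangle$ is a supermartingale under every policy, and $w_t(I_t)$ is one under every plan. Both are martingales under the plan $\pi^*$ that uses the maximizing arms in $Hw_{t+1}$. Hence $V^*=\langle z(0),w_0\rangle$. Moreover $\|w_t-v(\sigma_t)\|_\infty\le1/n$.

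The next lemma is special to this model. It holds because any type can be offered any arm.

**Lemma 2.** We have $v_1=\max_iv_i$ and $-1/\sigma\le\dot v_1(\sigma)\le0$, and $v_i$ is nondecreasing for $i\ne1$. The same ordering and monotonicity hold along any sequence of steps $f\mapsto f+\gamma Hf$ with $\gamma\le1/2$ that starts from $\mathbf e_1$. In particular, $w_t(i)$ is nonincreasing in $t$ for $i\ne1$.

**Theorem 1.** For every $B$, every type $i$, and all $\sigma>0$ and $\delta\in(0,1)$,
$$v_i(\sigma)-v_i((1-\delta)\sigma)\le8(\delta\sqrt N)^{1/2}.$$

The scale $\delta\asymp N^{-1/2}$ is best possible. On a path of $N-1$ entries equal to 1, the value of the first type is a Gamma distribution function with mean and variance $N-1$.

## V. Preference Shaping with an Unknown Rewards Matrix

### A. A lower bound

**Theorem 2.** Let $K\ge1$ be an integer. If $\alpha<1/(2K)$, then $\liminf\mathcal L(N,n)\ge e^{-1/K}$.

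Here is the construction. Fix an integer $m$, and for $1\le j\le m$ put
$$p_j=e^{-(m+1-j)/(Km)},\qquad \Delta_j=\big\lceil\sqrt N(\ln N)^{m+1-j}\big\rceil,\qquad D_j=\Delta_1+\dots+\Delta_j,$$
with $D_0=0$. All users start in type 2, the *source*. For each $k\le K$ there is a *corridor*, which is a path of $L$ types. There are also $m$ *ramps* for each corridor, where ramp $(k,j)$ is a path of $D_{j-1}+1$ types. We take $L$ as large as possible, so $L=N/K-o(N)$. Leftover types are unused.

The matrix $B^0$ has the following nonzero entries.

- The entry is 1 on the diagonal, from the source to the first type of each ramp, and from each type to its successor in a ramp or corridor.
- The entry from the last type of ramp $(k,j)$ to the first type of corridor $k$ is $\beta_j=\Delta_j^{-1}\ln\frac1{1-p_j}$.

For $k\le K$ and $y\le m$, the matrix $B^{k,y}$ adds one entry equal to 1. It leads from position $L-D_y$ of corridor $k$ to type 1. The horizon is chosen so that $L\le\tau\le L+1$.

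Under $B^{k,y}$, ramp $(k,j)$ delivers a share of about $p_j$ if $j\le y$, and almost nothing if $j>y$. Choosing a ramp is therefore like posting a price $p_j$ to a buyer whose value $p_y$ is unknown. The choice must be made before anyone reaches the exit.

**Remark.** On these matrices, always showing arm 1 is one-step optimal, so it has zero regret in the sense of [1]. Its final share is 0, while $V^*(B^{k,m})\ge p_m-o(1)$, which is close to 1 for large $m$.

### B. A matching policy

The policy uses three routines, called Hold, Scout and Hedge. When Hold or Scout starts, let $\nu$ be the current number of balls and put
$$\lambda=\ln\nu,\qquad\xi=\lambda^{-4},\qquad M=\lceil\lambda^9\rceil,\qquad R=\lambda-30\ln\lambda.$$
Each of these two routines begins a fresh *survey*. The next $NM$ arrivals of each type are used to show that type every arm $M$ times, after which the type is *surveyed*. The sample means form $\hat B$, whose other rows are arbitrary. The survey is *complete* once every type is surveyed.

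**Hold** preserves the value of the population. Until the survey is complete, it shows each surveyed type its own arm. After that, it shows arm 1 to every type $i\ne1$. To type 1 it shows an arm $\hat a$ maximizing $(\hat Q_a\hat v(h))_1$, where $h=\min(\lambda^2,\tau/2)$ and the hats refer to the sample means.

**Scout** runs on top of another rule and overrides it in a few slots. It maintains a *label* $d_j$ for each type and aims to create $q(d_j)=\nu\lambda^{-4}e^{-d_j}$ balls of colour $j$.

> **Algorithm 1: Scout($\eta$).**
> Reserve $2N+2$ consecutive *steps*, each of duration between $\theta=\eta\tau/(5N)$ and $2\theta$. To *relay* from $i$ with arm $j$ is to spend one step showing arm $j$ to the first $\lceil\theta q(d_i)/2\rceil$ arrivals of type $i$.
>
> Set $d_j=\ln(1/z_j)\in[0,\infty]$ from the current profile. While the survey is incomplete and some unsettled type has label at most $R$:
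>
> 1. Settle the unsettled type $j$ with least label. If its label was last lowered by a type $i$, relay from $i$ with arm $j$.
> 2. Wait one step. If $j$ is still unsurveyed, leave the loop.
> 3. If $\hat b_{jj}\le1-2\xi$, relay from $j$ with arm $j$, wait one step, and leave the loop.
> 4. Otherwise round $\hat b_{jj}$ up to 1 and each $\hat b_{jk}<2\xi$ down to 0. Lower each $d_k$ to $d_j+\ln\big(1+40N/(\eta\tau\hat b_{jk})\big)$ if that is smaller.
>
> Spend any unused steps waiting.

**Lemma 3.** Suppose $\lambda\ge N$, $1/N\le\tau\le\lambda^2$ and $1/N\le\eta\le1$. For large $N$, Scout($\eta$) has duration at most $\eta\tau$ and controls $O(\nu/\lambda)$ slots. With probability $1-o(1)$ it *succeeds*, in the following sense. All surveyed rows of $\hat B$ are within $3\xi$ of those of $B$ in every entry. In addition, either the survey is complete, or every $i$ with $d_i\le R$ is surveyed, has $\hat b_{ii}=1$, and satisfies
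$$d_j\le d_i+\ln\Big(1+\frac{40N}{\eta\tau\hat b_{ij}}\Big)\quad\text{for all }j\ne i.\tag{2}$$

The labels restrict where users can go.

**Lemma 4.** Suppose Scout($\eta$) succeeds with an incomplete survey. Let $h\ge\eta\tau$ and $\ell=\ln(h/(\eta\tau))$. Run the tagged user under $\hat B$ and any plan for duration at most $h$. Say that it *vaults* level $r$ if it jumps from a label at most $r$ to a label above $r+\ell$.

(a) We have $\int_0^R\mathsf P(\text{it vaults }r)\,dr\le40N$.

(b) Let $\mathcal R\subseteq[2\ln N,R]$ be a set of levels $r$ for which $(r,r+\ell]$ contains no label. A user that starts at a label at most $2\ln N$ reaches a label above $\sup\mathcal R$ with probability at most $40N/|\mathcal R|$, where $|\cdot|$ is Lebesgue measure.

From now on, let $\delta=1/(\sqrt N\ln N)$ and $\kappa=\frac12\ln(1/\delta)=(\frac14+o(1))\ln N$. Call a level $r\in[2\ln N,R-2\kappa]$ *narrow* if no type has its label in $(r,r+\kappa]$ and at most one type has its label in $(r,r+2\kappa]$. That type, if it exists, is the *gate*.

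**Lemma 5.** The narrow levels have measure at least $R-2\ln N-(N+2)\kappa$.

**Hedge** draws a random plan at the time $t_1$ when Scout($\delta$) ends. It first picks $r$ uniformly from the upper half, by measure, of the narrow levels.

For a plan $\pi$, run the tagged user under $\hat B$ from $z(t_1)$, and stop it when its label exceeds $r$ or at time $T$. Given $f:\{t_1,\dots,T\}\to[0,1]$, pay $f(t)$ if it stops at the gate at time $t$. Pay 1 if its label never exceeds $r$ and it ends in type 1. Pay 0 otherwise. Let $\Gamma(\pi,f)$ be the expected payment.

For each deadline $s\in\{t_1-1,\dots,T\}$, let $f_s(t)=\mathbf 1\{t\le s\}$, and let $\pi_s$ attain $y(s)=\max_\pi\Gamma(\pi,f_s)$. Hedge draws a price $p$ with density $1/p$ on $[1/e,1]$. It returns $\pi_s$ for the least $s$ with $y(s)\ge p$, or any plan if there is no such $s$.

**Lemma 6.** For every $r$ and every nonincreasing $f$, the returned plan $\pi$ satisfies
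$$\mathsf E_p\,\Gamma(\pi,f)\ge\max_{\pi'}\Gamma(\pi',f)-1/e.$$

> **Algorithm 2: the full policy.**
>
> 1. Run Hold, restarting it whenever the number of balls has been squared. Stop at the first time $t_0$ at which the elapsed duration is at least $\delta\tau$.
> 2. Restart Hold and run Scout($\delta$) on top of it, with one shared survey. Both end when Scout does, at time $t_1$.
> 3. If $\alpha\le1/2$ and the survey is incomplete, follow a plan drawn by Hedge with Scout($\sqrt\delta$) on top of it. This ends at time $t_2$.
> 4. Commit to the optimal plan for the latest $\hat B$.

**Theorem 3.** Uniformly over $T$, $Z(0)$ and $B$, the loss of Algorithm 2 is $o(1)$ if $\alpha>1/2$, and at most $1/e+o(1)$ if $\alpha>1/4$.

Theorems 2 and 3 together give the main result.

**Corollary 1.** The minimax loss satisfies
$$\lim\mathcal L(N,n)=\begin{cases}0,&\alpha>1/2,\\ 1/e,&1/4<\alpha<1/2,\\ 1,&\alpha=0,\end{cases}$$
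and $\liminf\mathcal L(N,n)\ge e^{-1/2}$ for $\alpha<1/4$.

The case $\alpha=0$ includes every population size $n=\lceil C^N\rceil$ with $C>1$ fixed.

## VI. Concluding Remarks

Learning to shape $N$ opinions is asymptotically free above the threshold $\sqrt{N!}$. Below it, no policy, including Thompson sampling, can guarantee a vanishing loss.

We have not determined the limit for $0<\alpha\le1/4$ or at $\alpha=1/2$. Our lower bound relies on opinions that nobody holds initially, so the threshold may be much smaller if every opinion is present from the start. Algorithm 2 is designed to locate the thresholds and is not tuned for practical use. It would also be interesting to know whether the same thresholds hold for an $N$-type version of the constant influence model of [1].

## Appendix

### A. Proof of Lemma 1

Condition on the history $\mathcal F_t$ before slot $t$. By (1),
$$\mathsf E[\langle z(t+1),w_{t+1}\rangle\mid\mathcal F_t]=\langle z(t),w_{t+1}\rangle+\gamma_t\mathsf E[(Q_{A_t}w_{t+1})_{X_t}\mid\mathcal F_t]\le\langle z(t),w_t\rangle,$$
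with equality under $\pi^*$. The computation for the tagged user is the same.

For $\gamma\le1$, each coordinate of $f+\gamma Hf$ is a maximum of convex combinations of the coordinates of $f$. This map therefore preserves $[0,1]^N$ and is nonexpansive in $\|\cdot\|_\infty$. The map $H$ is 2-Lipschitz and is bounded by 1 on $[0,1]^N$. Hence Euler's scheme converges to $v$, and one step of size $\gamma$ has error at most $\gamma^2$. The total error is at most $\sum_t\gamma_t^2\le1/n$. ∎

### B. Proof of Lemma 2

Suppose $f_1=\max_if_i$, and let $g=f+\gamma Hf$ with $\gamma\le1/2$. Then $g_1\le f_1$. For $i\ne1$, showing arm 1 to type $i$ gives $g_i\ge f_i$. Showing arm $i$ to type 1 gives
$$g_1\ge f_1-\gamma(f_1-f_i)\ge f_i+\gamma(f_1-f_i)\ge g_i.$$
Induction proves the discrete claims, and they pass to the limit $v$.

Each difference $v_i-v_1$ is nondecreasing. So each $(Q_av(\sigma))_1$ is nondecreasing in $\sigma$, and so is their maximum $\dot v_1$. Thus $\dot v_1(\sigma)\ge(v_1(\sigma)-1)/\sigma\ge-1/\sigma$. ∎

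### C. Proof of Theorem 1

Let $\varepsilon=2(\delta\sqrt N)^{1/2}$. We may assume $\varepsilon<1/4$, since otherwise the claim is trivial. Then $\delta\le1/4$ and $\varepsilon\ge4\delta$.

For a large integer $J$, put $\gamma=\sigma/J$ and $\Delta=\lfloor\delta J\rfloor$. Define $F(J)=\mathbf e_1$ and $F(s)=F(s+1)+\gamma HF(s+1)$. It suffices to prove $F_i(0)-F_i(\Delta)\le4\varepsilon$ and let $J\to\infty$. By Lemma 2, $F_1$ is nondecreasing and every other $F_j$ is nonincreasing.

**A process with two clocks.** Start $(I,s,s')$ at $(i,0,\Delta)$. Stop with *success* if $I=1$ or $s\ge s'$. Otherwise, stop with *failure* if $s\ge J-\Delta$. Until then, make one of two moves.

- *Skip.* If $F_I(s)-F_I(s+k)\le\varepsilon k/\Delta$ for some $k\in\{1,\dots,\Delta\}$, add the least such $k$ to $s$.
- *Step.* Otherwise, move $I$ as a tagged user with step size $\gamma$, using the maximizing arm in $(HF(s+1))_I$. Add 1 to both clocks.

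At a step, $F_I(s)$ has zero expected change and $F_I(s')$ has nonpositive expected change. Skips do not change $F_I(s')$. Their total length is less than $2\Delta$, so they lower $F_I(s)$ by at most $2\varepsilon$ in all. On success, monotonicity gives $F_I(s)\le F_I(s')$. By optional stopping,
$$F_i(0)-F_i(\Delta)\le2\varepsilon+\mathsf P(\text{failure}).\tag{3}$$

For a step from type $j$ to type $j'$ at clock $s$, let $\chi=F_{j'}(s+1)-F_j(s+1)$. This is zero with probability at least $1/2$, so its conditional second moment is at most twice its conditional variance. The centred variables $\chi$ are the increments of a martingale, namely $F_I(s)$ plus its accumulated decrease at skips. This martingale lies in $[0,2]$, so
$$\mathsf E\sum_{\text{steps}}\chi^2\le2.\tag{4}$$

**Erasing loops.** On failure, the skips have total length less than $\Delta$, so there are at least $J-2\Delta\ge J/2$ steps. Divide the steps into consecutive blocks. If a block begins with a step from type $j$ at clock $s$, it ends with the last step from type $j$ whose clock is less than $s+\Delta$.

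Let that last step have clock $s+k-1$. The block then has at most $k$ steps. No skip was possible at $(j,s)$, so
$$F_j(s)-F_j(s+k)>\varepsilon k/\Delta,\qquad F_j(s)-F_j(s+\Delta)>\varepsilon.$$

Two blocks that begin at the same type begin at least $\Delta$ apart. By the second inequality and monotonicity, there are at most $N/\varepsilon$ blocks.

By the first inequality, the change in $F_I(s)$ over a block is at most $-\varepsilon k/\Delta$ plus the $\chi$ of its last step. Outside the blocks, $F_I(s)$ does not increase. Its total change is at least $-1$, so
$$\sum_{\text{last steps}}\chi\ge\frac{\varepsilon J}{2\Delta}-1\ge\frac{\varepsilon}{4\delta}.$$
By Cauchy–Schwarz, failure implies $\sum\chi^2\ge\varepsilon^3/(16N\delta^2)$. By (4) and Markov's inequality, $\mathsf P(\text{failure})\le32N\delta^2/\varepsilon^3=2\varepsilon$. Substituting in (3) completes the proof. ∎

### D. Proof of Theorem 2

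Fix $m$. Draw $k$ uniformly, and draw $y$ independently with $\mathsf P(y\ge j)=p_1/p_j$. We bound the average loss of an arbitrary policy on $B^{k,y}$.

**Informed values.** Under $B^{k,y}$, each type $i$ other than the source has at most one path of positive off-diagonal entries to type 1. If there is none, $v_i=0$. Otherwise $v_i$ is the distribution function of a sum of independent exponential variables whose rates are the entries on that path. Indeed, these functions solve $\dot v=Hv$, with the next type on the path as the maximizing arm. The source has $m$ paths. By comparison in its differential equation, $v_2$ lies between the maximum and the sum of their distribution functions.

The path from the entrance of ramp $(k,j)$ has one entry $\beta_j$ and $L-D_y+D_{j-1}$ entries equal to 1. The unit entries contribute variance at most $N$, and $\beta_j\sqrt N\to0$. So the value of this entrance at duration $\tau$ is
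$$1-e^{-\beta_j(D_y-D_{j-1})^+}+o(1)=p_j\mathbf 1\{j\le y\}+o(1).\tag{5}$$
Here we used $D_y-D_{j-1}=(1+o(1))\Delta_j$ for $y\ge j$. The ramps of the other corridors have value 0. One more unit entry does not affect (5), so Lemma 1 gives $V^*(B^{k,y})\ge p_y-o(1)$.

Choose a time $t_*$ whose elapsed duration $u$ lies in $[2D_m,2D_m+1]$. Every path from the source to type 1 has at least $L-D_m$ unit entries, while $\sigma_{t_*}\le L-2D_m+1$. Since $D_m\gg\sqrt N$, Chebyshev's inequality gives $w_{t_*}(2)=o(1)$ under every $B^{k,y}$.

**Nothing is learned before $t_*$.** Work under $B^0$. Let $x_l(t)$ be the expected total share at position $l$ of the corridors, and put $x_0=1$. By (1), $x_l(t+1)\le x_l(t)+\gamma_tx_{l-1}(t)$. Hence $x_l(t)\le s_t^l/l!$, where $s_t$ is the elapsed duration.

Let $L'=L-D_m$. The expected number of arrivals from position $L'$ before $t_*$ is at most
$$(n+t_*)\sum_{t<t_*}\gamma_t\frac{s_t^{L'}}{L'!}\le(n+1)e^u\frac{u^{L'+1}}{(L'+1)!}.$$
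Since $u=N^{1/2+o(1)}$, the logarithm of the right side is $(\alpha-\frac1{2K}+o(1))N\ln N$, which tends to $-\infty$. Until such an arrival, no row in which the matrices differ is used. So the law of $z(t_*)$ under each $B^{k,y}$ is within $o(1)$ in total variation of its law under $B^0$.

**The value without information.** Let $\bar w_t$ be the average of $w_t$ over $(k,y)$. Let $c$ be the largest value of $\bar w_0$ at a ramp entrance. By (5) and the choice of prior, $c=p_1/K+o(1)$. Define $\phi_t(2)=c$, and $\phi_t(i)=\bar w_t(i)$ for $i\ne2$.

Under $B^0$, the process $\langle z(t),\phi_t\rangle$ is a supermartingale. For types $i\ne2$, this holds because every transition law available under $B^0$ is available under each $B^{k,y}$, and none leads to the source. For the source, it holds because every move leads to a ramp entrance, where $\bar w_{t+1}\le\bar w_0\le c$ by Lemma 2.

Since $\bar w_{t_*}(2)=o(1)$, we get $\mathsf E_{B^0}\langle z(t_*),\bar w_{t_*}\rangle\le c+o(1)$. By Lemma 1 and the total variation bound, the average final share of the policy is at most $p_1/K+o(1)$.

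Finally, summation by parts gives
$$\mathsf Ep_y=p_1\big[1+(m-1)(1-e^{-1/(Km)})\big].$$
We have shown that $\liminf\mathcal L\ge\mathsf Ep_y-p_1/K$. As $m\to\infty$, the right side tends to $p_1=e^{-1/K}$. ∎

### E. Proof of Lemma 3

For large $N$ we have $\lambda^{-4}\le\theta\le\lambda^2$, and the duration is at most $(4N+4)\theta\le\eta\tau$. Labels are nonnegative, so each relay controls at most $\nu/\lambda^2$ slots. There are at most $N+1$ relays and $N^2M$ survey slots, for a total of $O(\nu/\lambda)$.

By Hoeffding's inequality, all the sample means are within $\xi$ of the truth, except with probability $2N^2e^{-2\lambda}$. Rounding adds at most $2\xi$ to the error.

Balls are never removed. A type that has at least $x$ balls at the start of a step therefore arrives in slot $t$ with conditional probability at least $x\gamma_t$. By Chernoff's bound, it arrives at least $x\theta/2$ times in the step, except with probability $e^{-x\theta/8}$. In the same way, a relay produces at least half the expected number of balls of a given colour. We use these bounds $O(N)$ times, always with means above $\lambda^2$, so they all hold with probability $1-o(1)$.

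We claim that after line 1, type $j$ has at least $q(d_j)\ge q(R)=\lambda^{26}$ balls. This is clear if its label was never lowered. Otherwise $\hat b_{ij}\ge2\xi$, so $b_{ij}\ge\hat b_{ij}/2$. By induction, the relay produces at least $q(d_i)\theta\hat b_{ij}/8$ balls of colour $j$. This is at least $q(d_j)$, because $d_j=d_i+\ln(1+8/(\theta\hat b_{ij}))$.

In line 2, type $j$ then arrives at least $\lambda^{22}/2\ge NM$ times, so it is surveyed.

If line 3 applies, then $1-b_{jj}\ge\xi$. The relay gives every other type at least $\lambda^{26}\theta\xi/(4N)\ge\lambda^{17}/4$ balls. Each of them arrives at least $\lambda^{13}/8\ge NM$ times in the next step, and the survey is complete.

If the survey remains incomplete, the loop therefore settles every type with label at most $R$. Types are settled in nondecreasing order of label, so settled labels never change. Line 4 then gives (2). ∎

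### F. Proof of Lemma 4

Consider a jump from $i$ to $j\ne i$ with $d_i\le R$. By (2) and $h\ge\eta\tau$,
$$d_j-d_i-\ell\le\ln\Big(1+\frac{40N}{h\hat b_{ij}}\Big)\le\frac{40N}{h\hat b_{ij}}.$$
The right side bounds the measure of the set of levels that this jump vaults. Since $\hat b_{ii}=1$, the jump requires arm $j$, and it then has probability $\gamma_t\hat b_{ij}$. So slot $t$ contributes at most $40N\gamma_t/h$ to the expected measure vaulted. Summing over slots proves (a).

A user as in (b) vaults each $r\in\mathcal R$ when its label first exceeds $r$. So (b) follows from (a). ∎

### G. Proof of Lemma 5

List the finite labels, with multiplicity, as $x_1\ge x_2\ge\cdots$. Put $y_1=x_1$ and $y_{k+1}=\min(x_{k+1},y_k-\kappa)$. The union $U$ of the intervals $[y_k-\kappa,y_k]$ has measure at most $N\kappa$. By induction, $U$ contains $[y_k-\kappa,x_k]$ for each $k$.

Let $r\notin U$. If $x_k>r$, then $y_k-\kappa>r$, so $x_k>r+\kappa$. If also $x_{k+1}>r$, then $x_k\ge y_{k+1}+\kappa>r+2\kappa$. Hence every point of $[2\ln N,R-2\kappa]\setminus U$ is narrow. ∎

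### H. Proof of Lemma 6

First take $f=f_s$. If $p\le y(s)$, Hedge returns some $\pi_{s'}$ with $s'\le s$, and $\Gamma(\pi_{s'},f_s)\ge y(s')\ge p$. Integrating against the density $1/p$ gives $\mathsf E_p\Gamma(\pi,f_s)\ge y(s)-1/e$.

A nonincreasing $f$ is a convex combination $\sum_sc_sf_s$, and $\Gamma$ is affine in $f$. Therefore
$$\mathsf E_p\Gamma(\pi,f)\ge\sum_sc_sy(s)-1/e\ge\max_{\pi'}\Gamma(\pi',f)-1/e.\qquad∎$$

### I. Proof of Theorem 3

If $\tau<1/N$, then (1) shows that every policy loses at most $2/N$. So assume $\tau\ge1/N$, and take $N$ large enough that $\ln n\ge N$.

The times $t_0,t_1,t_2$ are deterministic. The elapsed duration at $t_1$ is at most $3\delta\tau$, and $t_2<T$. From $t_0$ on we have $\lambda\ge\ln n+\delta\tau$, so $\tau\le\lambda/\delta\le\lambda^2$ and Lemma 3 applies. Each run of Hold has duration at most its own $\lambda$. Unsuccessful runs of Scout contribute $o(1)$ to the loss.

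**Step 1: holding costs $o(1)$.** Let $u=v(\sigma_{t_1})$. By (1) and $X_t\sim z(t)$,
$$\mathsf E\langle z(t_1)-z(0),u\rangle=\mathsf E\sum_{t<t_1}\gamma_t(u_{Y_t}-u_{X_t}).\tag{6}$$
Fix a run of Hold. Let $\rho$ be the time at which its survey is complete or the run ends, whichever is first. Summing over the slots of this run, we claim that
$$\mathsf E\sum_{t<\rho}\gamma_t\mathbf 1\{Y_t\ne X_t\}=O(1/\lambda).\tag{7}$$

Survey and relay slots contribute $O(1/\lambda)$. In every other slot before $\rho$, a surveyed type $i$ is shown its own arm, so a ball of a different colour is uniform on the other colours. For each $i$, the expected number of such balls until every other colour has received $\lceil\sqrt\nu\rceil$ of them is at most $N^2\lceil\sqrt\nu\rceil$. Each has weight at most $1/\nu$.

Any later such ball before $\rho$ is added while some unsurveyed type has at least $\sqrt\nu$ balls. That type arrives in slot $t$ with probability at least $\gamma_t\sqrt\nu$, and it arrives at most $NM$ times while unsurveyed. These slots therefore have expected total duration at most $N^2M/\sqrt\nu$. Since $\nu=e^\lambda$, this proves (7).

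Now consider the slots from $\rho$ on. Any remaining relay slots cost $O(1/\lambda)$. Showing arm 1 to a type $i\ne1$ contributes a nonnegative term to (6), by Lemma 2.

For type 1, suppose the sample means are within $\xi$ of the truth. Nonexpansiveness of the Euler steps gives $\|\hat v(h)-v(h)\|_\infty\le\xi h$. Since $\sigma_{t_1}\ge h$, Lemma 2 gives
$$(Q_{\hat a}u)_1\ge(Q_{\hat a}v(h))_1\ge-\frac1h-2(\xi+2\xi h)\ge-\frac7{\lambda^2}-\frac2\tau.$$
Inaccurate sample means cost at most $2N^2\lambda e^{-2\lambda}$ in expectation.

The value of $\lambda$ doubles between successive runs in line 1. Summing over all runs, (6) is at least $-O(1/\ln n)-6\delta$. Since $\delta\sqrt N\to0$, Theorem 1 and Lemma 1 give
$$\mathsf E\langle z(t_1),w_{t_1}\rangle\ge V^*-o(1).\tag{8}$$

We also need the profile to stay nearly fixed during line 2. Write
$$z(t+1)-z(t)=\gamma_t(\mathbf e_{X_t}-z(t))+\gamma_t(\mathbf e_{Y_t}-\mathbf e_{X_t}).$$
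The first terms are martingale differences with total variance at most $1/\nu$ in each coordinate. With (7), this gives $\mathsf E\|z(\rho)-z(t_0)\|_1=o(1)$.

Since $z_j(t_0)\le e^{-d_j}$, the profile $z(t_0)$ has mass at most $1/N$ on labels above $2\ln N$. If the survey is incomplete, then $\rho=t_1$. On that event, the mass of $z(t_1)$ on labels above $2\ln N$ has expectation $o(1)$. We absorb this mass into the $o(1)$ terms below.

**Step 2: the cost of committing.** Suppose the rows of $\hat B$ indexed by a set $G$ are within $3\xi$ of those of $B$. Under any plan, the tagged users for $B$ and $\hat B$ can be coupled to agree up to and including their exit from $G$, except with probability $3\xi\tau=o(1)$.

Suppose also that, from the current profile, every plan visits the complement of $G$ with probability at most $\psi$. Then the values of any plan under $B$ and $\hat B$ differ by at most $\psi+o(1)$. So committing at time $t$ yields at least
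$$\langle z(t),w_t\rangle-2\psi-o(1).\tag{9}$$
If the survey is complete, we take $G$ to be all the types, and $\psi=0$.

**Step 3: the case $\alpha>1/2$.** If the survey is incomplete, take $G=\{i:d_i\le R\}$. The levels $r\in[2\ln N,R]$ with no label in $(r,r+2\kappa]$ have measure at least $R-2\ln N-2N\kappa=\Omega(N\ln N)$. Lemma 4(b), with $\eta=\delta$ and $h=\tau$, gives $\psi=o(1)$. Now (8) and (9) prove the first claim.

**Step 4: the case $1/4<\alpha\le1/2$.** By (8) and (9), only an incomplete survey needs attention. Condition on the history at $t_1$. By Lemma 5, the narrow levels have measure $\Omega(N\ln N)$.

Let $g$ be the gate at the chosen level $r$. If $g\ne1$, put $f(t)=w_t(g)$, which is nonincreasing by Lemma 2. If $g=1$, put $f=1$. In that case $b_{11}\ge1-3\xi$, so $w_t(1)\ge1-3\xi\tau$. If there is no gate, put $f=0$. The payment defining $\Gamma$ is then within $3\xi\tau$ of the stopped value of $w_t(I_t)$, unless the user stops above $r$ at a type other than the gate. In that case the payment is 0.

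The plan $\pi^*$ does not depend on $r$. A user that starts at a label at most $r$ can miss the gate in this way only by vaulting $r$ with $\ell=2\kappa$. By Lemma 4(a) with $h=\tau$, the probability of this under $\pi^*$, averaged over $r$, is $O(1/\ln N)$. Optional stopping in Lemma 1 and the coupling of Step 2 give
$$\mathsf E_r\Gamma(\pi^*,f)\ge\langle z(t_1),w_{t_1}\rangle-o(1).\tag{10}$$

Next apply Lemma 4(b) with $h=\sqrt\delta\,\tau$, so that $\ell=\kappa$, and with $\mathcal R$ the lower half of the narrow levels. It shows that, under every plan, the user is stopped by time $t_2$ with probability $o(1)$.

Let $\mu$ be the law at time $t_2$ of the tagged user that starts from $z(t_1)$ and moves under $B$ and the drawn plan $\pi$. Apply the supermartingale property from time $t_2$ to the paths that have not yet stopped. This gives
$$\langle\mu,w_{t_2}\rangle\ge\Gamma(\pi,f)-o(1).\tag{11}$$

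The urn stays close to $\mu$. To see this, condition on $\pi$ and iterate (1). Then $z(t_2)-\mu$ is a sum of martingale differences and of terms from overridden slots, each multiplied by a fixed stochastic matrix. The martingale part has variance at most $1/\nu$ in each coordinate, and each overridden slot adds at most $2/\nu$ in $\ell_1$ norm. By Lemma 3,
$$\mathsf E\|z(t_2)-\mu\|_1\le N/\sqrt\nu+O(1/\lambda)=o(1).\tag{12}$$
Combining (10), Lemma 6, (11) and (12),
$$\mathsf E\langle z(t_2),w_{t_2}\rangle\ge\langle z(t_1),w_{t_1}\rangle-1/e-o(1).\tag{13}$$

It remains to commit. Now use the labels and parameters of Scout($\sqrt\delta$). If its survey is complete, then $\psi=0$. Otherwise take $G=\{i:d_i\le R\}$. The profile $z(t_1)$ has mass at most $1/N$ on labels above $2\ln N$. The levels $r\in[2\ln N,R]$ with no label in $(r,r+\kappa]$ have measure at least $R-2\ln N-N\kappa=\Omega(N\ln N)$.

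Apply Lemma 4(b) with $\eta=\sqrt\delta$ and $h=\tau$, together with the coupling of Step 2. Every plan started from $z(t_1)$ then stays in $G$ with probability $1-o(1)$. This includes all plans that agree with $\pi$ until $t_2$, so the same holds for every plan started from $\mu$ at time $t_2$. Hence $\psi\le o(1)+\|z(t_2)-\mu\|_1$.

By (8), (9), (12) and (13), the loss is at most $1/e+o(1)$. ∎
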